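# CONDITIONAL DENSITY DECONVOLUTION WHEN THE FOURIER ZEROS OF THE NOISE MOVE WITH THE COVARIATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the conditional density of $Y$ given $X$ from independent copies of $(X,Z)$, where $Z=Y+a(X)\xi$. The scale $a$ and the law of $\xi$ are known, and the characteristic function of $\xi$ has infinitely many zeros, as for uniform or triangular noise. We determine the minimax $\mathbb L^2$ risk, up to constants, on anisotropic classes with non compact response. It is governed by the local oscillations of $a$, and a constant scale is least favourable. For heavy-tailed responses, a varying scale can improve the rate by a power of $n$ while making every error larger. A linear scale then removes the effect of the zeros exactly when the conditional density is at least as regular in $x$ as in $y$. A least squares estimator attains the minimax rate, and a data-driven version loses at most a logarithmic factor.

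**Key words and phrases.** Anisotropy. Conditional density. Deconvolution. Fourier-oscillating noise. Heteroscedastic errors. Minimax rates.

**AMS 2020 Classification.** 62G05, 62G07, 62C20.

## 1. Introduction

This paper concerns the conditional density $\pi(x,y)$ of a response $Y$ given $X=x$, when $Y$ is measured with error. Comte and Lacour (2023) estimate it by combining regression in $x$ with deconvolution in $y$. On the real line, they assume that the noise is independent of $X$ (their Assumption A2) and that its characteristic function has no zero (their Assumption A5(1)). These hypotheses look unrelated. We ask whether giving up the first can compensate for losing the second.

We observe $n$ independent copies $(X_i,Z_i)$ of $(X,Z)$, where

$$Z=Y+a(X)\xi \tag{1}$$

and $\xi$ is independent of $(X,Y)$. Let $\phi$ be the characteristic function of $\xi$, and $\pi^*$ the Fourier transform of $\pi$ in $y$. Then

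$$\mathbb E[e^{\mathrm iuZ}\mid X=x]=\phi(a(x)u)\,\pi^*(x,u). \tag{2}$$

Thus $\pi^*$ is hidden along the curves $a(x)u=z$, where $\phi(z)=0$. If $a$ is constant, some frequencies are lost for the whole sample. Otherwise, a frequency lost at $x$ may be seen at neighbouring points, where the target is similar but not identical.

**1.1. Bibliographical elements.** For density deconvolution without covariate, Hall and Meister (2007) showed that Fourier zeros slow down the rates. Meister (2008) improved these rates under tail conditions, by local polynomial approximation in the Fourier domain. Belomestny and Goldenshluger (2021) proved that the zeros are harmless when the tails are light enough. Goldenshluger and Kim (2021) studied the pointwise risk under a polynomial envelope. Our case of constant $a$ is a conditional counterpart of these works, and serves as a benchmark.

It is also known that several noise laws can cover one another's zeros when they blur *the same* function. See Delaigle and Meister (2008) for heteroscedastic errors, and De Canditiis and Pensky (2006) and Pensky and Sapatinas (2009) for multichannel deconvolution. Benhaddou et al. (2013) let the function vary with the channel, but require a lower bound on the Fourier coefficients of the blur in every channel.

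In model (1), the target and the zeros both move, and the rate results from the competition between the two motions. To our knowledge, this has not been studied. Our estimator borrows the regression viewpoint of Comte and Lacour, the Fourier-domain polynomials of Meister, and the weights of Delaigle and Meister.

**1.2. Two ways of crossing a zero.** One can recover $\pi^*$ near a zero curve by interpolating in $u$, which uses the decay of $\pi$ in $y$. One can also interpolate in $x$, which uses the regularity of $\pi$ in $x$ and the motion of the curve. We show that it is optimal to use, on each cell of a partition in $x$, the better of the two.

For example, take triangular noise, regularity 2 in both variables, and $\pi(x,y)\le L(1+|y|)^{-3/2}$. We obtain:

| Scale $a(x)$ on $[0,1]$ | $1$ | $1+x^2$ | $1+x$ |
|---|---|---|---|
| Order of the minimax risk | $n^{-4/15}$ | $n^{-8/23}$ | $n^{-2/5}$ |

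From left to right, the errors increase and the risk decreases. The last rate is the usual one for a zero-free noise of the same smoothness. There is no conflict with data processing, since $(1+x)\xi$ is in general not distributed as $\xi$ plus an independent variable.

**1.3. Content of the paper.** Section 2 gives the assumptions. Section 3 contains the estimator, its rates and the matching lower bound. Section 4 treats adaptation, and Section 5 lists the limits of the results. The proofs are in Section 6, and the Appendix states three classical inequalities.

## 2. Model and assumptions

**2.1. Notation.** We write $\|\cdot\|$ for the norm of $\mathbb L^2([0,1]\times\mathbb R)$ or of $\mathbb L^2(\mathbb R)$, and $F^*(x,u)=\int e^{\mathrm iuy}F(x,y)dy$.

Throughout, $\mathbf m=(m_1,m_2)\in\{1,2,4,\dots\}^2$, and $\mathcal I_{m_1}$ is the partition of $[0,1]$ into $m_1$ equal cells. An integer $r$ is fixed. Let $P_{m_1}$ be the orthogonal projection on the functions that are polynomial in $x$, of degree less than $r$, on each cell. Let $Q_{m_2}$ be the orthogonal projection on the functions with $F^*(x,u)=0$ for $|u|>m_2$. These projections commute, and we set $\Pi_{\mathbf m}=P_{m_1}Q_{m_2}$.

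**2.2. Design, noise and scale.**

**Assumption A1.** *$X$ has a density $f$ on $[0,1]$, with $0<f_0\le f\le f_1<\infty$.*

The design-weighted norm of Comte and Lacour is then equivalent to $\|\cdot\|$. Our estimators use neither $f$ nor its bounds.

**Assumption A2.** *The zero set $\mathcal Z$ of $\phi$ is contained in a lattice $\ell\mathbb Z$, $\ell>0$, and $\operatorname{dist}(\cdot,\mathcal Z)$ is bounded. Put $D(t)=\min\{1,\operatorname{dist}(t,\mathcal Z)\}$. There are an integer $\mu\ge1$, a real $\alpha\ge\mu-1$ and $k_0,k_1>0$ such that*

$$k_0(1+|t|)^{-\alpha}D(t)^\mu\le|\phi(t)|\le k_1(1+|t|)^{-\alpha}D(t)^\mu. \tag{3}$$

*Moreover, $\phi$ is infinitely differentiable and each derivative is $O((1+|t|)^{-\alpha})$.*

A sum of $\mu$ independent uniform variables on $[-1,1]$ satisfies A2 with $\alpha=\mu$. A random sign satisfies it with $\mu=1$ and $\alpha=0$. Adding an independent Laplace or Gamma variable only increases $\alpha$.

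For an interval $I\subset[0,1]$, let $\omega(I)=\sup_Ia-\inf_Ia$.

**Assumption A3.** *The function $a$ is continuous, $0<a_0\le a\le a_1$, and there is $\eta>0$ such that, for every interval $I\subset[0,1]$,*

$$\inf_{t\in\mathbb R}\frac1{|I|}\int_I|a(x)-t|\,dx\ge\eta\,\omega(I). \tag{4}$$

Here are some examples.

- Affine functions satisfy (4) with $\eta=1/4$, whatever their slope. Bi-Lipschitz functions also satisfy it.
- For $a(x)=1+x^k$ with $k>1$, we have $a'\ge2^{1-k}\omega(I)/|I|$ on the right half of $I$, which gives (4).
- For $0<\gamma<1$, the function $a(x)=1+\sum_{l\ge0}2^{-l\gamma}\operatorname{dist}(2^lx,\mathbb Z)$ is $\gamma$-Hölder and not affine. On a dyadic interval $I$, it is an affine function plus $|I|^\gamma$ times a rescaled copy of itself. Both sides of (4) are therefore of order $|I|^\gamma$, on dyadic intervals and hence on all intervals.

**2.3. Anisotropic classes.** Let $s_1,s_2,L>0$, let $q>0$ be a non-integer, and suppose $r>\max(s_1,q+1/2)$. The class $\mathcal W=\mathcal W(\mathbf s,q,L)$ consists of the conditional densities on $[0,1]\times\mathbb R$ such that

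$$\|\pi-\Pi_{\mathbf m}\pi\|^2\le L(m_1^{-2s_1}+m_2^{-2s_2})\quad\text{for all }\mathbf m, \tag{5}$$

$$\pi(x,y)\le L(1+|y|)^{-1-q}\quad\text{for all }x,y. \tag{6}$$

Condition (5) holds, for a suitable $L$, on the usual anisotropic Sobolev balls of order $(s_1,s_2)$.

The positive constants $c,C$, those implied by $\asymp$, and the meaning of "$n$ large enough" depend only on the law of $\xi$ and on $f_0,f_1,a_0,a_1,\eta,r,\mathbf s,q,L$. In particular, $a$ may depend on $n$.

## 3. Minimum contrast estimation

**3.1. Definition of the contrast and of the estimator.** Set $\rho=(2\mu-1-q)_+$. Given $\mathbf m$ and $I\in\mathcal I_{m_1}$, define, with $1/0=\infty$,

$$v=\frac{m_1m_2^{2\alpha+1}}n,\qquad T_\star=v^{-1/(1+2q+\rho)},\qquad T_I=\max\Big\{1,\min\Big(\frac1{m_2\,\omega(I)},T_\star\Big)\Big\},$$

$$V_n(\mathbf m)=\frac v{m_1}\sum_{I\in\mathcal I_{m_1}}T_I^{\rho}. \tag{7}$$

Here $v$ is the usual variance for a zero-free noise. The product $m_2\omega(I)$ measures how far the zeros near frequency $m_2$ travel while $x$ crosses $I$. If $v\le1$, then $1\le T_I\le T_\star$, so that

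$$vT_I^\rho\le T_I^{-1-2q}\le1. \tag{8}$$

We consider models in $\mathcal M_n=\{\mathbf m:\ v\le1,\ m_1\le n/\log^2n\}$.

First we modify the responses. Let $u_i^0$ be the point of $\mathcal Z/a(X_i)$ nearest to $u$, the smaller one in case of a tie. With $j=\min(\lfloor q/2\rfloor,\mu-1)$, put

$$U_i(u)=e^{\mathrm iuZ_i}-e^{\mathrm iu_i^0Z_i}\sum_{l=0}^{j}\frac{(\mathrm i(u-u_i^0)Z_i)^l}{l!}.$$

The subtracted term is centred given $X_i$. It reduces the variance near the zeros.

Next, let $N_I=\lceil(vT_I^\rho)^{-1/(1+2q)}\rceil$, and cut $I\times[-m_2,m_2]$ into rectangles $R=I\times J$ with $|J|=1/N_I$. Let $\mathcal P$ be the space of complex polynomials in $(x,u)$ of degree less than $r$ in each variable. On each rectangle, define

$$\widehat F_R=\arg\min_{F\in\mathcal P}\ \sum_{i:X_i\in I}\int_J\big|U_i(u)-\phi(a(X_i)u)F(X_i,u)\big|^2du, \tag{9}$$

with $\widehat F_R=0$ if the minimizer is not unique.

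Let $\check\pi_{\mathbf m}$ be the function whose Fourier transform is $\widehat F_R$ on each $R$, and zero for $|u|>m_2$. Our estimator $\widehat\pi_{\mathbf m}$ is the projection of $\check\pi_{\mathbf m}$ on the centred $\mathbb L^2$ ball of radius $\sqrt n$. Taking its real part can only reduce the error.

We never divide by $\phi$. It enters the normal matrix of (9), which is a version of the matrix $\widehat\Psi_{m_1}$ of Comte and Lacour with frequency-dependent weights $|\phi(a(X_i)u)|^2$.

**3.2. Bound on the MISE.**

**Proposition 1.** *Assume A1–A3 and (6). For $n$ large enough and $\mathbf m,\mathbf m'\in\mathcal M_n$,*

$$\mathbb E\|\widehat\pi_{\mathbf m}-\pi\|^2\le C\{\|\pi-\Pi_{\mathbf m}\pi\|^2+V_n(\mathbf m)\}, \tag{10}$$

$$\mathbb E\|\widehat\pi_{\mathbf m}-\Pi_{\mathbf m'}\widehat\pi_{\mathbf m}\|^2\le C\{\|\pi-\Pi_{\mathbf m'}\pi\|^2+V_n(\mathbf m)\}. \tag{11}$$

The second bound is used only for adaptation.

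**3.3. Anisotropic rates.** For $0<\tau\le1$, let $\mathbf m_\tau$ consist of the smallest powers of two with $m_1\ge\tau^{-1/s_1}$ and $m_2\ge\tau^{-1/s_2}$. Define

$$\psi_n=\inf\{\tau\in(0,1]:\ V_n(\mathbf m_\tau)\le\tau^2\}. \tag{12}$$

This set contains 1 by (8), and $\psi_n\ge n^{-1/2}$. Each $T_I$ is largest when $\omega(I)=0$, so $\psi_n$ is largest when $a$ is constant.

**Proposition 2.** *Let $d=1/s_1+(2\alpha+1)/s_2$. Then $\psi_n^2\asymp n^{-2/(2+d+\vartheta)}$ in the following cases.*

*(i) If $a$ is constant, $\vartheta=2\rho/(1+2q)$.*

*(ii) If $\omega(I)\asymp|I|^\gamma$ for some $0<\gamma\le1$,*

$$\vartheta=\rho\min\Big\{\Big(\frac\gamma{s_1}-\frac1{s_2}\Big)_+,\ \frac2{1+2q}\Big\}.$$

*(iii) If $a(x)=1+x^k$, with $k>1$ and $(k-1)\rho\ne1$,*

$$\vartheta=\max_{0\le t\le1/s_1}\Big[\rho\min\Big\{\frac1{s_1}-\frac1{s_2}+(k-1)t,\ \frac{2-t}{1+2q}\Big\}-t\Big]_+.$$

*In (ii) and (iii) the constants may depend on $a$. Finally, let $\rho>0$ and $a(x)=1+\kappa_nx$ with $0\le\kappa_n\le1$. Then $\psi_n^2\asymp n^{-2/(2+d)}$ if and only if $\liminf\kappa_n\,n^{(1/s_2-1/s_1)/(2+d)}>0$.*

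The value $\vartheta=0$ gives the zero-free rate of Comte and Lacour (2023, Proposition 6), whose index $s_1$ corresponds to our $2s_1$. This is the rate for every $a$ when $q>2\mu-1$. For heavier tails and a bi-Lipschitz scale, there are three regimes:

- If $s_1\ge s_2$, the zeros have no effect on the rate.
- If $0<1/s_1-1/s_2<2/(1+2q)$, the rate lies strictly between the zero-free rate and the constant-scale rate.
- If $1/s_1-1/s_2\ge2/(1+2q)$, the motion of the zeros brings no gain.

A rough scale extends the first regime to $s_1\ge\gamma s_2$. When $s_1>s_2$, even a polynomially small slope suffices to reach it. On the other hand, one critical point can be enough to leave it, as the table in Section 1.2 shows.

**3.4. Lower bound and minimax risk.** The following theorem is our main result.

**Theorem 1.** *Assume A1–A3, and let $L$ be large enough. For $n$ large enough,*

$$c\,\psi_n^2\le\inf_{\widehat\pi}\sup_{\pi\in\mathcal W}\mathbb E\|\widehat\pi-\pi\|^2\le C\,\psi_n^2,$$

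*where the infimum is over all estimators. The upper bound is attained by $\widehat\pi_{\mathbf m_\tau}$ for any $\tau\le2\psi_n$ in the set (12).*

## 4. Adaptive estimator with the Goldenshluger–Lepski method

We select $\mathbf m$ by a variant of the rule of Goldenshluger and Lepski (2011). The $U_i$ may have few moments, so we use medians over blocks, as in Nemirovski and Yudin (1983).

Let $B$ be the smallest odd integer with $B\ge16\log n$, and let $n'=\lfloor n/(B+1)\rfloor$. Compute estimators $\widehat\pi^b_{\mathbf m}$, $b=0,\dots,B$, on disjoint blocks of size $n'$. Put $\operatorname{pen}(\mathbf m)=V_{n'}(\mathbf m)\log n$ and

$$A(\mathbf m)=\max_{\mathbf m'\in\mathcal M_{n'}}\Big(\operatorname*{median}_{1\le b\le B}\|\widehat\pi^b_{\mathbf m'}-\Pi_{\mathbf m}\widehat\pi^b_{\mathbf m'}\|^2-\operatorname{pen}(\mathbf m')\Big)_+.$$

Let $\widehat{\mathbf m}$ minimize $A+\operatorname{pen}$ over $\mathcal M_{n'}$, and set $\widetilde\pi=\widehat\pi^0_{\widehat{\mathbf m}}$. This estimator uses $q$ and $r$, but not $\mathbf s$, $L$ or $f$.

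**Theorem 2.** *Assume A1–A3 and (6). For $n$ large enough,*

$$\mathbb E\|\widetilde\pi-\pi\|^2\le C\min_{\mathbf m\in\mathcal M_{n'}}\{\|\pi-\Pi_{\mathbf m}\pi\|^2+V_n(\mathbf m)\log^2n\}.$$

*In particular, the maximal risk of $\widetilde\pi$ on $\mathcal W$ is at most $C\psi_n^2\log^2n$.*

## 5. Concluding remarks

Dependence of the noise on the covariate can replace the absence of Fourier zeros, and (7) measures how far it does so. Several questions remain open.

Integer values of $q$ are excluded because some of our integrals may then diverge logarithmically. The lattice condition in A2 is needed only in Lemma 3: the upper bound holds whenever the gaps between zeros are bounded above and below. We do not adapt to $q$, and we do not claim that the logarithm in Theorem 2 is necessary. Finally, $a$ is assumed known, although the zeros of (2) carry information about it.

## 6. Proofs

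### 6.1. Two preliminary lemmas

**Lemma 1.** *Let $R=I\times J$ with $0<|J|\le1$, and let $D_R=\sup_RD(a(x)u)$.*

*(a) For all $(x,u)\in R$,*

$$D_R\ge c\big[D(a(x)u)+\min\{1,(1+|u|)\omega(I)+|J|\}\big].$$

*(b) For all $F\in\mathcal P$,*

$$\iint_RD(a(x)u)^{2\mu}|F|^2\ge cD_R^{2\mu}\iint_R|F|^2.$$

*Proof.* Let $b$ be a continuous function on a bounded interval, satisfying the analogue of (4) on all subintervals. Write $\operatorname{osc}$ for the oscillation and $\operatorname{av}$ for the average. We claim that

$$\operatorname{av}D(b)\ge c\min(1,\operatorname{osc}b),\qquad\sup D(b)\le C\operatorname{av}D(b). \tag{13}$$

Put $\ell'=\min(1,\ell/3)$, and first suppose $\operatorname{osc}b\le\ell'$. Let $z$ be a zero nearest to the closed range of $b$, and let $t$ be the point of that range nearest to $z$. Since zeros are at least $3\ell'$ apart, every other zero is at distance at least $\ell'$ from the range. Hence

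$$D(b)\ge\min(\ell',|b-z|)\ge|b-t|,$$

and (4) gives $\operatorname{av}D(b)\ge\eta\operatorname{osc}b$.

If $\operatorname{osc}b>\ell'$, cut the interval into consecutive pieces of oscillation $\ell'/2$, and merge the remainder with the last piece. Each piece has oscillation in $[\ell'/2,\ell']$, so $\operatorname{av}D(b)\ge\eta\ell'/2$. This proves the first inequality in (13). The second follows because $\sup D(b)\le\operatorname{av}D(b)+\min(1,\operatorname{osc}b)$.

Apply (13) to $x\mapsto a(x)u$ and to $u\mapsto a(x)u$. The first inequality gives $D_R\ge c\min(1,|u|\omega(I))$ and $D_R\ge c|J|$. Also $D_R\ge D(a(x)u)$. Since $0\notin\mathcal Z$, we have $D(a(x)u)\ge c$ when $|u|\le\ell/(2a_1)$. These facts prove (a).

The second inequality, used in each variable in turn, gives $D_R\le C\operatorname{av}_RD(a(x)u)$. Therefore $D(a(x)u)\ge cD_R$ on a set $E\subset R$ with $|E|\ge c|R|$. For such sets, $\iint_E|F|^2\ge c'\iint_R|F|^2$ on $\mathcal P$. Indeed, after rescaling $R$ to the unit square, this follows from the compactness of the unit sphere of $\mathcal P$, since a nonzero polynomial vanishes only on a null set. This proves (b). □

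If $q<2\mu-1$, set $q'=q$. Otherwise, fix $q'\in(2\mu-1,\min(q,2\mu))$. In both cases, $2j<q'<2j+2\le2\mu$.

**Lemma 2.** *Under (6),*

$$\mathbb E[U_1(u)\mid X_1=x]=\phi(a(x)u)\pi^*(x,u),\qquad\mathbb E[|U_1(u)|^2\mid X_1=x]\le CD(a(x)u)^{q'}.$$

*Proof.* As $\phi$ is smooth, $\xi$ has all its moments. With (6), this gives $\mathbb P(|Z|>t\mid X=x)\le Ct^{-q'}$ for all $t>0$. We may thus differentiate (2) $j$ times in $u$. By (3), the derivatives of $\phi$ of order less than $\mu$ vanish on $\mathcal Z$. Every subtracted term in $U_1(u)$ is therefore conditionally centred.

Put $\delta=|u-u_1^0|$, so that $\delta\le CD(a(x)u)$. Taylor's formula gives $|U_1(u)|^2\le4\Gamma(\delta|Z_1|)$, where $\Gamma(t)=\min(t^{2j},t^{2j+2})$. Hence

$$\mathbb E[|U_1(u)|^2\mid X_1=x]\le C\delta^{q'}\int_0^\infty\Gamma'(t)t^{-q'}dt.$$

The integral is finite because $2j<q'<2j+2$. □

### 6.2. Proof of Proposition 1

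*The normal matrices.* Fix a rectangle $R=I\times J$ and a point $u_J\in J$. Put $W_R=(1+|u_J|)^{-2\alpha}D_R^{2\mu}$, so that $|\phi(a(x)u)|^2\le CW_R$ on $R$.

Let $\mathbf e(x,u)$ be the vector of the $r^2$ tensor Legendre polynomials, orthonormal in $\mathbb L^2(R)$ and extended by zero. We have $|\mathbf e|^2\le C/|R|$. With $\phi_i(u)=\phi(a(X_i)u)$, the normal matrix of (9) is

$$\widehat G_R=\frac1n\sum_{i=1}^n\int_J|\phi_i(u)|^2\,\mathbf e(X_i,u)\,{}^t\mathbf e(X_i,u)\,du.$$

By A1, (3) and Lemma 1(b), $\lambda_{\min}(\mathbb E\widehat G_R)\ge2c_0W_R$ for a constant $c_0>0$. Each of the $n$ terms, including the factor $1/n$, has norm at most $CW_Rm_1/n$.

Let $\Omega$ be the event that $\lambda_{\min}(\widehat G_R)\ge c_0W_R$ for every $R$. There are at most $2n^2$ rectangles, since $m_1m_2\le n$ and $N_I\le n$. Lemma 4 gives

$$\mathbb P(\Omega^c)\le Cn^2e^{-c\log^2n}. \tag{14}$$

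*The error on one rectangle.* Let $F_R$ be the $\mathbb L^2(R)$ projection of $\pi^*$ on $\mathcal P$, and let $\beta_R=\iint_R|\pi^*-F_R|^2$. On $\Omega$, the coordinates of $\widehat F_R-F_R$ are $\widehat G_R^{-1}(S+S')$, where

$$S=\frac1n\sum_i\int_J\overline{\phi_i}\,(U_i-\phi_i\pi^*)\,\mathbf e\,du,\qquad S'=\frac1n\sum_i\int_J|\phi_i|^2(\pi^*-F_R)\,\mathbf e\,du.$$

Functions of $(x,u)$ are evaluated here at $(X_i,u)$.

The vector $\widehat G_R^{-1}S'$ represents the projection of $\pi^*-F_R$ on $\mathcal P$ for the weighted empirical scalar product. Projections contract, so on $\Omega$,

$$c_0W_R|\widehat G_R^{-1}S'|^2\le\frac1n\sum_{i:X_i\in I}\int_J|\phi_i|^2|\pi^*-F_R|^2du.$$

The right side has expectation at most $CW_R\beta_R$.

By Lemma 2, $S$ is an average of independent centred vectors. The Cauchy–Schwarz inequality and the second part of that lemma give

$$\mathbb E|S|^2\le\frac1n\cdot f_1|I|\cdot\frac{CW_R}{|I|}\cdot|J|D_R^{q'}.$$

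Consequently,

$$\mathbb E\Big[\mathbf 1_\Omega\iint_R|\widehat F_R-\pi^*|^2\Big]\le C(\beta_R+\nu_R),\qquad\nu_R=\frac1n\int_J(1+|u|)^{2\alpha}D_R^{q'-2\mu}du. \tag{15}$$

*The variance terms.* Fix $I$ and $x_I\in I$, and put $\delta(t)=\min(1,t\omega(I)+1/N_I)$. We have

$$\delta(m_2)\ge1/(2T_I).$$

This is clear if $1/(m_2\omega(I))\le T_\star$. Otherwise, $T_I=T_\star$ and $N_I=\lceil T_\star\rceil\le2T_I$.

A unit interval contains a bounded number of zeros of $u\mapsto D(a(x_I)u)$. For $0<\delta\le1$ and $l\ge1$, it follows that

$$\int_{l-1\le|u|\le l}\{D(a(x_I)u)+\delta\}^{q'-2\mu}du\le C+C\int_0^1(t+\delta)^{q'-2\mu}dt\le C\delta^{-\rho}.$$

Now use Lemma 1(a) and the inequality $\delta(l)\ge(l/m_2)\delta(m_2)$ for $l\le m_2$. Since $2\alpha-\rho>-1$,

$$\sum_J\nu_{I\times J}\le\frac Cn\sum_{l=1}^{m_2}l^{2\alpha}\Big(\frac{m_2T_I}l\Big)^\rho\le\frac Cn\,m_2^{2\alpha+1}T_I^\rho.$$

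Summing over $I$ gives $\sum_R\nu_R\le CV_n(\mathbf m)$.

*The bias terms.* The squared error of a tensor projection is at most the sum of the squared errors in the two directions. By Plancherel's identity, the $x$-direction contributes at most $C\|\pi-P_{m_1}\pi\|^2$ to $\sum_R\beta_R$.

For the $u$-direction, fix $x\in I$ and write $\pi(x,\cdot)=g_1+g_2$, where $g_1$ is the restriction to $|y|\le N_I$. The squared error of piecewise polynomial approximation of $\pi^*(x,\cdot)$ is at most

$$CN_I^{-2r}\|(g_1^*)^{(r)}\|^2+C\|g_2^*\|^2\le C\int\min\Big(1,\frac{|y|}{N_I}\Big)^{2r}\pi^2(x,y)\,dy\le CN_I^{-1-2q}\le CvT_I^\rho.$$

Here we used (6) and $r>q+1/2$. Integrating in $x$ and summing (15), we obtain

$$\mathbb E[\mathbf 1_\Omega\|\check\pi_{\mathbf m}-Q_{m_2}\pi\|^2]\le C\{\|\pi-P_{m_1}\pi\|^2+V_n(\mathbf m)\}. \tag{16}$$

*Conclusion.* We have $\|\pi\|^2\le L\le n$ for large $n$. Projection on the ball therefore increases neither of the losses in (10) and (11), and makes both at most $4n$. By (14), the event $\Omega^c$ contributes at most $C/n\le CV_n(\mathbf m)$. Thus (16) implies (10).

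For (11), we start from

$$\|\check\pi_{\mathbf m}-\Pi_{\mathbf m'}\check\pi_{\mathbf m}\|^2\le\|\check\pi_{\mathbf m}-Q_{m_2'}\check\pi_{\mathbf m}\|^2+\|\check\pi_{\mathbf m}-P_{m_1'}\check\pi_{\mathbf m}\|^2.$$

No rectangle crosses the lines $u=\pm m_2'$. For the first term, sum (15) over the rectangles beyond these lines, using $\beta_R\le\iint_R|\pi^*|^2$. Its expectation on $\Omega$ is at most $C\{\|\pi-Q_{m_2'}\pi\|^2+V_n(\mathbf m)\}$.

The second term vanishes if $m_1\le m_1'$. Otherwise, it is at most $2\|\check\pi_{\mathbf m}-Q_{m_2}\pi\|^2+2\|\pi-P_{m_1'}\pi\|^2$. We conclude with (16) and $\|\pi-P_{m_1}\pi\|\le\|\pi-P_{m_1'}\pi\|$. □

### 6.3. Proof of Proposition 2

Along $\mathbf m_\tau$, we have $v\asymp\tau^{-d}/n$. If $\rho=0$, then $V_n=v$ and the result is immediate, so let $\rho>0$. Only $v\le1$ matters in (12). Note that $vT_\star^\rho=v^{(1+2q)/(1+2q+\rho)}$.

Suppose all cells have oscillation of order $\omega$. Then $V_n\asymp v+\min\{v(m_2\omega)^{-\rho},vT_\star^\rho\}$. Up to constants, the condition $V_n\le\tau^2$ becomes

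$$v\le\tau^2\min\big\{1,\max(m_2\omega,\tau^{2/(1+2q)})\big\}^\rho.$$

Taking $\omega=0$ gives (i), and taking $m_2\omega\asymp\tau^{\gamma/s_1-1/s_2}$ gives (ii). The condition can hold with $\tau\asymp n^{-1/(2+d)}$ exactly when $m_2\omega$ stays bounded away from zero. With $\omega=\kappa_n/m_1$, this is the last assertion.

In case (iii), the $l$-th cell has oscillation of order $l^{k-1}m_1^{-k}$. Grouping the cells dyadically gives

$$V_n\asymp v+v\sum_{x\in\{1,\frac12,\frac14,\dots,\frac1{m_1}\}}x\min\Big\{T_\star,\frac{m_1}{m_2}x^{1-k}\Big\}^\rho.$$

The summand is the minimum of two geometric sequences whose ratios differ from 1. The sum is therefore of the order of its largest term. For $x\asymp\tau^t$, the corresponding contribution to $V_n$ is $O(\tau^2)$ exactly when

$$v=O\Big(\tau^{\,2-t+\rho\min\{1/s_1-1/s_2+(k-1)t,\ (2-t)/(1+2q)\}}\Big).$$

Requiring this for all $t\in[0,1/s_1]$, together with $v=O(\tau^2)$, gives (iii). □

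### 6.4. Proof of Theorem 1

**6.4.1. Upper bound.** Let $\tau\le2\psi_n$ belong to the set (12), and let $\mathbf m=\mathbf m_\tau$. Then $m_1/n\le v\le\tau^2\le1$ and $m_1\le2\tau^{-1/s_1}$, so $m_1^{1+2s_1}\le4^{s_1}n$. Hence $\mathbf m\in\mathcal M_n$ for large $n$. By (5) and (10), the risk is at most $C\tau^2$.

**6.4.2. A family of flat polynomials.** For the lower bound, take $\tau=\psi_n/2$ and $\mathbf m=\mathbf m_\tau$. Then $V:=V_n(\mathbf m)>\tau^2$. If $\rho=0$, replace every $T_I$ by 1, which leaves $V$ unchanged. In all cases,

$$T_I^{1+q-2\mu}=T_I^{-\rho},\qquad\min(1,m_2\omega(I))\le1/T_I. \tag{17}$$

Put $M=m_2$, and let $z_1<\dots<z_M$ be the first $M$ zeros greater than $M$. By A2, $z_M\le CM$.

The next lemma will keep our densities positive without a logarithmic loss. Its proof is the Gaussian measure argument familiar from discrepancy theory (Gluskin, 1989).

**Lemma 3.** *There is a finite set $\Theta\subset[-1,1]^M$, with $|\Theta|\ge4^M$, whose points are at mutual Euclidean distances at least $c\sqrt M$ and satisfy*

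$$\sup_{t\in\mathbb R}\Big|\sum_{k=1}^M\theta_k\cos(z_kt)\Big|\le2\sqrt M.$$

*Proof.* The sum is a trigonometric polynomial in $\ell t$, of degree at most $p=z_M/\ell\le CM$. By Bernstein's inequality, its supremum norm is at most twice its largest absolute value on $8p$ equispaced points of a period.

Let $\mathcal K$ be the set of $\theta\in[-1,1]^M$ for which these $8p$ absolute values are at most $\sqrt M$. It is an intersection of $M+8p$ symmetric slabs, each of standard Gaussian measure at least $1/2$. By Lemma 5, its Gaussian measure is at least $2^{-M-8p}$.

Bounding the Gaussian density by its maximum shows that a ball of radius $c\sqrt M$ has measure at most $(c\sqrt e)^M$. The balls of this radius centred on a maximal $c\sqrt M$-separated subset of $\mathcal K$ cover $\mathcal K$. For $c$ small, this subset has at least $4^M$ points. □

**6.4.3. The test densities.** Let $g_0$ be the density proportional to $(1+y^2)^{-(1+q)/2}$. Let $K$ be a real even Schwartz function with $\|K\|=1$ and $K^*$ supported in $[-\ell/(3a_1),\ell/(3a_1)]$. Fix a nonzero smooth function $\chi$, compactly supported in $(0,1)$, with $0\le\chi\le1$. Let $\chi_I$ be its affine transport to $I$.

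For a constant $c_*\in(0,1)$ to be chosen small, put

$$\Lambda_I=c_*\tau^2\,vT_I^\rho/V.$$

These numbers satisfy

$$\frac1{m_1}\sum_I\Lambda_I=c_*\tau^2,\qquad\Lambda_I\le c_*vT_I^\rho,\qquad\Lambda_IT_I^{1+2q}\le c_*. \tag{18}$$

The last bound follows from (8) if $v\le1$. If $v>1$, then $T_I=1$ and $\Lambda_I=c_*\tau^2$.

Choose $x_I\in I$ and set $u_{I,k}=z_k/a(x_I)$. For $\theta\in\mathbb R^M$, define

$$w_{I,\theta}(y)=\sqrt{\frac{\Lambda_I}{MT_I}}\;K\Big(\frac y{T_I}\Big)\sum_{k=1}^M\theta_k\cos(u_{I,k}y).$$

Its Fourier transform is supported in the windows $|u\mp u_{I,k}|\le\ell/(3a_1T_I)$. These windows are disjoint, and $|u|\asymp m_2$ on them. In particular,

$$\int w_{I,\theta}=0,\qquad\|w_{I,\theta}\|^2=\frac{\Lambda_I|\theta|^2}{2M}. \tag{19}$$

For $\boldsymbol\theta=(\theta_I)\in\Theta^{m_1}$, put

$$\pi_{\boldsymbol\theta}(x,y)=g_0(y)+h(x,y),\qquad h(x,y)=\sum_I\chi_I(x)w_{I,\theta_I}(y).$$

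By Lemma 3 and (18),

$$|w_{I,\theta_I}(y)|\le C\sqrt{\Lambda_I/T_I}\,(1+|y|/T_I)^{-1-q}\le C\sqrt{c_*}\,(1+|y|)^{-1-q}.$$

For $c_*$ small, $|h|\le g_0/2$. Then $\pi_{\boldsymbol\theta}$ is a conditional density, and it satisfies (6) for $L$ large.

By (18) and (19), $\|h\|^2\le c_*\tau^2$ and $\|\partial_x^rh\|^2\le Cc_*\tau^2m_1^{2r}$. Moreover, $h^*$ vanishes for $|u|>Cm_2$. For every $\mathbf m'$, it follows that

$$\|h-\Pi_{\mathbf m'}h\|^2\le Cc_*\tau^2\big\{\min(1,m_1/m_1')^{2r}+\mathbf 1_{m_2'\le Cm_2}\big\}\le Cc_*\{(m_1')^{-2s_1}+(m_2')^{-2s_2}\}.$$

The function $g_0$ does not depend on $x$, and all its derivatives are square integrable. Hence (5) also holds for $L$ large, and $\pi_{\boldsymbol\theta}\in\mathcal W$.

**6.4.4. The information in one cell.** Fix $I$, $x\in I$ and $\theta\in\Theta$. Write $T=T_I$ and $w=w_{I,\theta}$. On the $k$-th positive window,

$$|a(x)u-z_k|\le C\{1/T+m_2\omega(I)\}.$$

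By (17), $D(a(x)u)\le C/T$ there. The same holds on the negative windows, as $\mathcal Z$ is symmetric. Thus the spectrum of $w$ stays close to the zeros while $x$ crosses the whole cell.

Taylor's formula at the nearest zero and A2 give $|\phi^{(l)}(t)|\le C_l(1+|t|)^{-\alpha}D(t)^{(\mu-l)_+}$. On the support of $w^*$, we deduce

$$|\partial_u^l\,\phi(a(x)u)|\le C_l\,m_2^{-\alpha}T^{l-\mu}.$$

Since the windows are disjoint, we also have $\|(w^*)^{(l)}\|^2\le C_lT^{2l}\Lambda_I$.

Let $H_x(z)=\mathbb E\,w(z-a(x)\xi)$, whose Fourier transform is $w^*(u)\phi(a(x)u)$. By Leibniz's rule and Plancherel's identity,

$$\int\{1+(z/T)^{2r}\}H_x^2(z)\,dz\le Cm_2^{-2\alpha}T^{-2\mu}\Lambda_I.$$

The unperturbed conditional density of $Z$ is $p_x(z)=\mathbb E\,g_0(z-a(x)\xi)$. It satisfies $p_x\ge cg_0$, because $\xi$ lies in a fixed compact set with probability at least $1/2$. As $2r\ge1+q$,

$$1/p_x(z)\le CT^{1+q}\{1+(z/T)^{2r}\}.$$

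With (17), we obtain $\int H_x^2/p_x\le Cm_2^{-2\alpha}T^{-\rho}\Lambda_I$.

Now fix the parameters of all other cells. Let $\mathbb P_\theta$ be the law of the sample when $\theta_I=\theta$, and $\mathbb P_0$ its law when $\theta_I=0$. Bounding the Kullback divergence of one observation by the $\chi^2$ divergence, and using (18), we get

$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_0)\le C\frac n{m_1}m_2^{-2\alpha}T^{-\rho}\Lambda_I=\frac{CM\Lambda_I}{vT^\rho}\le Cc_*M. \tag{20}$$

**6.4.5. Conclusion.** Choose $c_*$ so that the right side of (20) is at most $(M\log4)/4$. Give $\boldsymbol\theta$ the uniform distribution on $\Theta^{m_1}$. Conditionally on the parameters of the other cells, Lemma 6 shows that any estimator of $\theta_I$ is wrong with probability at least $1/4$.

By Lemma 3 and (19), distinct values of $\theta_I$ give functions at squared distance at least $c\Lambda_I/m_1$ in $\mathbb L^2(I\times\mathbb R)$. Given any estimator $\widehat\pi$, estimate $\theta_I$ by the nearest of these functions. This shows that

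$$\mathbb E\int_I\int_{\mathbb R}|\widehat\pi-\pi_{\boldsymbol\theta}|^2\ge c\Lambda_I/m_1,$$

where the expectation includes the prior. Summing over $I$ and using (18) bounds the Bayes risk from below by $cc_*\tau^2=cc_*\psi_n^2/4$. □

### 6.5. Proof of Theorem 2

Write $\beta(\mathbf m)=\|\pi-\Pi_{\mathbf m}\pi\|^2$. Block 0 is independent of $\widehat{\mathbf m}$, so (10) gives

$$\mathbb E\|\widetilde\pi-\pi\|^2\le C\,\mathbb E[\beta(\widehat{\mathbf m})+V_{n'}(\widehat{\mathbf m})].$$

The quantity in brackets is at most $L+1$.

By the inequalities of Markov and Hoeffding, the median of $B$ i.i.d. nonnegative variables exceeds four times their expectation with probability at most $e^{-B/8}\le n^{-2}$. Fix $\mathbf m\in\mathcal M_{n'}$. Apply this to the $O(\log^2n)$ medians in $A(\mathbf m)$, and to the median of $\|\widehat\pi_{\mathbf m}^b-\pi\|^2$. By Proposition 1, for large $n$ and outside an event of probability at most $C/n$,

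$$A(\mathbf m)\le C\beta(\mathbf m),\qquad\operatorname*{median}_b\|\widehat\pi^b_{\mathbf m}-\pi\|^2\le C\{\beta(\mathbf m)+V_{n'}(\mathbf m)\}.$$

Then $A(\widehat{\mathbf m})+\operatorname{pen}(\widehat{\mathbf m})\le C\beta(\mathbf m)+\operatorname{pen}(\mathbf m)$.

As $B$ is odd, there is a block $b$ for which both $\|\widehat\pi_{\mathbf m}^b-\pi\|^2$ and $\|\widehat\pi_{\mathbf m}^b-\Pi_{\widehat{\mathbf m}}\widehat\pi_{\mathbf m}^b\|^2$ are at most their medians. The second median is at most $A(\widehat{\mathbf m})+\operatorname{pen}(\mathbf m)$. Hence

$$\beta(\widehat{\mathbf m})\le2\|\widehat\pi_{\mathbf m}^b-\pi\|^2+2\{A(\widehat{\mathbf m})+\operatorname{pen}(\mathbf m)\}\le C\{\beta(\mathbf m)+\operatorname{pen}(\mathbf m)\}.$$

Reducing the sample size does not increase $T_I$, so $V_{n'}\le(n/n')V_n\le CV_n\log n$. Since $V_n\ge1/n$, the oracle inequality follows.

Finally, $\psi_n$ is at most a negative power of $n$, uniformly in $a$, by Proposition 2(i). The model of Section 6.4.1 therefore belongs to $\mathcal M_{n'}$ for large $n$, which gives the last assertion. □

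## Appendix

**Lemma 4** (Tropp, 2012). *Let $G$ be a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $b$, and let $\lambda=\lambda_{\min}(\mathbb EG)$. Then $\mathbb P(\lambda_{\min}(G)\le\lambda/2)\le p\,e^{-\lambda/(8b)}$.*

**Lemma 5** (Šidák, 1967). *The standard Gaussian measure of a finite intersection of symmetric slabs $\{\theta:|\langle\theta,x_l\rangle|\le t_l\}$ is at least the product of their measures.*

**Lemma 6** (Fano's inequality; see Tsybakov, 2009, Section 2.7). *Let $\theta$ be uniform on a finite set $\Theta$, and let the observation have law $\mathbb P_\theta$. Suppose that $\mathrm{KL}(\mathbb P_\theta,\mathbb P_0)\le\kappa$ for all $\theta$ and some probability $\mathbb P_0$. Then any estimator of $\theta$ is wrong with probability at least $1-(\kappa+\log2)/\log|\Theta|$.*

## References

Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.*, 49. arXiv:1907.11024.

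Benhaddou, R., Pensky, M. and Picard, D. (2013). Anisotropic de-noising in functional deconvolution model with dimension-free convergence rates. *Electron. J. Stat.*, 7.

Comte, F. and Lacour, C. (2023). Non compact estimation of the conditional density from direct or noisy data. *Ann. Inst. Henri Poincaré Probab. Stat.*, 59. Statement numbers refer to the preprint.

De Canditiis, D. and Pensky, M. (2006). Simultaneous wavelet deconvolution in periodic setting. *Scand. J. Stat.*, 33.

Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli*, 14. arXiv:0805.2216.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.*, 64.

Goldenshluger, A. and Kim, T. (2021). Density deconvolution with non-standard error distributions: rates of convergence and adaptive estimation. *Electron. J. Stat.*, 15. arXiv:2101.02491.

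Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, 39.

Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution. *Ann. Statist.*, 35.

Meister, A. (2008). Deconvolution from Fourier-oscillating error densities under decay and smoothness restrictions. *Inverse Problems*, 24.

Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Pensky, M. and Sapatinas, T. (2009). Functional deconvolution in a periodic setting: uniform case. *Ann. Statist.*, 37.

Šidák, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
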